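# Minimax Recovery of Latent Embeddings in Well-Conditioned Spherical Mixture Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMILE model of Zhang et al. (2026) links clustered unit vectors to multi-source embeddings and two kinds of relational pairs. Its recovery theorem assumes that the estimator is already uniformly close to the truth. We remove this assumption and sharpen the rate, for uniformly sampled pairs and under explicit conditioning, overlap and identifiability conditions. The new bound needs no cluster separation and has no logarithmic factor except the entropy of the unknown labels. It shows that all three types of data can be pooled within clusters, which can reduce the error by a power of the number of features. The bound holds for bounded latent dimension $r$. It extends to growing $r$ under an additional data-splitting condition, once the rate is below $c/r$. We prove a matching lower bound for Gaussian noise and regular source designs, when the number of clusters exceeds a multiple of $r^3$ and of the total source dimension, and any unlabelled features carry a minimal amount of information.

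## 1 Introduction

### 1.1 Background

Hospitals record the same clinical concepts under different codes, and often can share only code embeddings. Zhang et al. (2026) proposed SMILE to merge such embeddings. Each of $n$ features has a latent unit vector $V_i\in\mathbb R^r$, drawn with concentration $\kappa$ around one of $K$ concept directions. The data are embeddings from $L$ partially overlapping sources, $n_R$ relatedness labels and $n_S$ similarity labels.

Their Theorem 1, optimized over its weights in their Corollary 1, bounds the mean squared error of the latent vectors by a multiple of

$$
\frac{r^2N\log(nL)}{D_0^2n}\ \wedge\ \frac{r^2n\log(nL)}{n_R}\ \wedge\ \Big(\frac{r-1}{\kappa}+\frac{Kr^2\log(rK)}{n_S}\Big).\tag{1}
$$

Here $N$ counts the observed embeddings and $D_0$ is the smallest number of sources covering a feature. The theorem assumes that every estimated vector and every estimated cluster mean is within a small constant of the truth. It also assumes cluster separability and local Hessian regularity. It therefore leaves open what can be achieved without localization, and whether (1) is the right rate.

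### 1.2 Related Work

The components of the model have been studied separately. Liu et al. (2026) and Zheng et al. (2026) align low-rank representations under blockwise missingness. Logistic low-rank models are treated by Davenport et al. (2014) and Ma et al. (2020), and more recently by Huang and Gu (2026) and Dalavai and Chandna (2026). We know of no earlier lower bound for the joint model.

The decomposition of a rate into a parameter count and a label entropy is due to work on block-structured matrices (Gao et al., 2015, 2016; Klopp et al., 2019). That work estimates a mean matrix. Our target is the latent configuration up to rotation, with dispersion inside clusters and three coupled types of data.

We borrow several techniques. The label penalty follows Barron et al. (1999), and the choice between two fits follows Lepski (1991). Resolving a linear ambiguity through norm constraints goes back to Tomasi and Kanade (1992). One-step corrections of latent positions appear in Xie and Xu (2023), and Chen et al. (2026) combine them with a low-dimensional alignment. Our calibration step adapts these last ideas to obtain the correct dependence on $r$.

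### 1.3 Contributions

Under the assumptions of Section 3.2, we prove a recovery bound for an estimator built from global minimizers (Theorem 1). For bounded $r$, and for growing $r$ under the conditions of Theorem 1(b), it improves each term of (1) in the regime described after Corollary 1. The main change is that $n_S$ in the last term is replaced by the total information in all the data.

Unknown labels add an entropy term, which becomes exponentially small for balanced, separated clusters (Theorem 2). A lower bound (Theorem 3) identifies the minimax rate under the conditions of Corollary 2.

Assumptions 3–8 of Zhang et al. (2026) are stated in a supplement that was not available to us. We state our own conditions in full and do not claim that theirs imply ours. Our estimator modifies theirs, and we make no claim about its running time.

## 2 Methodology

### 2.1 Generative Model for Latent Geometry

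Let $r\ge2$ and $K\le n$. The unit vectors $\mu_1,\dots,\mu_K$ and labels $z_i\in[K]$ are fixed and unknown. Independently, $V_i\sim\mathrm{vMF}(\mu_{z_i},\kappa)$, with density proportional to $\exp(\kappa\mu_{z_i}^\top x)$ on the sphere. Write $V$ and $M$ for the $n\times r$ matrices with rows $V_i^\top$ and $\mu_{z_i}^\top$.

Source $l$ covers $\mathcal S_l\subset[n]$, where $\bigcup_l\mathcal S_l=[n]$, and reports

$$U_i^{(l)}=W_lV_i+E_i^{(l)}\in\mathbb R^{r_l},\qquad i\in\mathcal S_l.$$

The noise entries are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

Let $\psi(x)=e^x/(1+e^x)$. A relatedness or similarity label on the pair $(i,j)$ is Bernoulli with mean $\psi(\Theta^R_{*,ij})$ or $\psi(\Theta^S_{*,ij})$, where

$$\Theta_*^R=\beta_3\mathbf 1\mathbf 1^\top+VRV^\top,\qquad \Theta_*^S=\beta_1\mathbf 1\mathbf 1^\top+\beta_2MM^\top$$

and $R$ is symmetric. Pairs $i\ne j$ are sampled uniformly with replacement. Given $V$, all observations are independent.

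We are given prior label probabilities $\pi_{ik}$, which need not be correct. Their quality is measured by

$$h=\frac1n\sum_i\log(1/\pi_{iz_i}).$$

Features with known labels contribute zero, and a uniform prior gives $h=\log K$.

Let $\lambda_l$ be the scale of $W_l$, as in Assumption 1 below. Put $\alpha_l=\lambda_l^2/\sigma^2$, $a_i=\sum_{l:i\in\mathcal S_l}\alpha_l$ and $p=\sum_lr_l$. The information per feature and per latent direction is measured by

$$I_U=\min_ia_i,\qquad I_R=\frac{n_R}{nr},\qquad I_S=\frac{n_S}{nr},\qquad I=I_U+I_R,\qquad J=I+I_S.$$

Our loss is $d^2(X,V)=\min_On^{-1}\|X-VO\|_F^2$, with $O$ orthogonal. The rates are

$$\Psi_1=\frac{r(n+p)}{nI},\qquad\Psi_2=\frac r\kappa+\frac{r(K+p)+nh}{nJ},\qquad\Psi=\Psi_1\wedge\Psi_2.$$

### 2.2 Penalized Composite Estimation

Let $X_c$ denote $X$ with its column means removed, and $s_r$ the $r$th singular value. Let $\mathcal V(C)$ be the set of $n\times r$ matrices with unit rows such that $\|X\|^2\le Cn/r$ and $s_r^2(X_c)\ge n/(Cr)$.

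Call $\theta=(X,\{W_l'\},R',\beta')$ *admissible* if $X\in\mathcal V(4C_0)$ and the other components obey the bounds of Assumption 1. Put $\Theta^R=\beta_3'\mathbf 1\mathbf 1^\top+XR'X^\top$ and $\Theta^S=\beta_1'\mathbf 1\mathbf 1^\top+\beta_2'XX^\top$. With $\omega_i=I_U/a_i$ and $\phi(\delta,x)=\log(1+e^x)-\delta x$, define

$$\mathcal L(\theta)=\sum_l\sum_{i\in\mathcal S_l}\frac{\omega_i}{2\sigma^2}\|U_i^{(l)}-W_l'X_i\|^2+\sum_{t\le n_R}\phi(\delta_t^R,\Theta^R_{i_tj_t})+\sum_{t\le n_S}\phi(\delta_t^S,\Theta^S_{i'_tj'_t}).$$

The *free fit* minimizes $\mathcal L$, with the last sum omitted, over admissible $\theta$. The *pooled fit* minimizes

$$\mathcal L(\theta)+w\sum_i\log(1/\pi_{iz_i'})$$

over $z'\in[K]^n$ and admissible $\theta$ whose rows $X_i$ are constant on the cells of $z'$. If a minimization has no solution, or a zero vector must be normalized, we return arbitrary unit vectors.

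### 2.3 Algorithm

For growing $r$ we *calibrate* a fit $\hat\theta$ using reserved data. There are two cases.

If $I_R\ge I_U$, reserve $n_R'=\lfloor n_R/2\rfloor$ relatedness pairs before fitting. Put $S=[n]$ and $\Gamma=\hat X_c(\hat X_c^\top\hat X_c)^{-1}\hat R^{-1}$. Summing over reserved pairs, define

$$G_i=\frac{n(n-1)}{n_R'}\sum_{t:i_t=i}\frac{\delta_t^R-\psi(\hat\Theta^R_{ij_t})}{\psi'(\hat\Theta^R_{ij_t})}\,\Gamma_{j_t}.$$

If $I_R<I_U$, take $S$ from Assumption 5. Adding and subtracting independent $N(0,\sigma^2)$ noise gives two independent copies of the embeddings. Fit on one and reserve the other, $\tilde U$. With $\alpha_0=\sum_{l:\mathcal S_l\supset S}\alpha_l$ and $+$ denoting the pseudoinverse, define

$$G_i=\alpha_0^{-1}\sum_{l:\mathcal S_l\supset S}\alpha_l\hat W_l^+\tilde U_i^{(l)}-\hat X_i,\qquad i\in S.$$

Splitting changes the information by a constant factor, which we suppress.

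A bar denotes the average over the members of $S$ in the same fitted cell; for the free fit the cells are singletons. Put $g_i=\bar G_i\,1\{\|\bar G_i\|\le1\}$. Let $\hat B\succeq0$ minimize

$$\Lambda(B)=\frac1n\sum_{i\in S}\big|\hat X_i^\top B(\hat X_i+2g_i)-1\big|.$$

The calibrated fit has rows $\hat B^{1/2}\hat X_i/\|\hat B^{1/2}\hat X_i\|$ for $i\in[n]$.

**Algorithm 1.**

1. *Fitting.* Compute the free fit $\hat V^{(1)}$ and the pooled fit $\hat V^{(2)}$.
2. *Calibration (optional).* Calibrate $\hat V^{(1)}$, and also $\hat V^{(2)}$ if $I_S<I$. Set $\gamma=1$ if this step is run and $\gamma=r$ otherwise.
3. *Selection.* Return $\hat V^{(1)}$ if $r\Psi_1\le c_*$ and $d^2(\hat V^{(1)},\hat V^{(2)})>4C_*\gamma\Psi_1$. Otherwise return $\hat V^{(2)}$.

The constants $w,c_*,C_*$ depend only on $C_0$. The algorithm uses neither $\kappa$ nor $h$.

## 3 Theoretical Properties

Constants $c,C$, and those implicit in $\lesssim$, depend only on a known constant $C_0\ge1$ and on constants named in the hypotheses. In particular, they do not depend on $r$.

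### 3.1 Identifiability

Rotations are not the only possible ambiguity. Suppose that $V_i^\top DV_i=0$ for all $i$ and some symmetric $D\ne0$. For small $t$, the matrix $V(\mathrm{Id}+tD)^{1/2}$ has unit rows. After $W_l$ and $R$ are adjusted, it gives the same law for the embeddings and relatedness labels. To exclude this, we call $V$ *rigid on $S$* if

$$\frac1n\sum_{i\in S}|V_i^\top DV_i|\ge\frac{\|D\|_F}{C_0r}\quad\text{for all symmetric }D.\tag{2}$$

Supplement E verifies this scaling for random configurations.

### 3.2 Assumptions

**Assumption 1 (Conditioning).** The $\lambda_l$ and $\sigma$ are known. The singular values of $W_l/\lambda_l$ and of $R$, and the number $\beta_2$, lie in $[1/C_0,C_0]$. Also $|\beta_1|,|\beta_3|\le C_0$.

**Assumption 2 (Spread).** $V\in\mathcal V(C_0)$, and $n\ge Cr$ for a sufficiently large $C$.

**Assumption 3 (Overlap).** For every $x\in\mathbb R^n$,

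$$\sum_l\min_v\sum_{i\in\mathcal S_l}\frac{\alpha_l}{a_i}(x_i-V_i^\top v)^2\ge C_0^{-1}\min_v\|x-Vv\|^2.$$

**Assumption 4 (Rigidity).** $V$ is rigid on $[n]$.

**Assumption 5 (Splitting; for calibration only).** Either $I_R\ge I_U$, or the following hold. The noise is $N(0,\sigma^2)$, $V$ is rigid on a known set $S$, and $\sum_{l:\mathcal S_l\supset S}\alpha_l\ge a_i/C_0$ for all $i\in S$.

None of these conditions refers to an estimator. One may also discard the embeddings, set $I_U=p=0$, and omit Assumption 3.

We call a design *regular* in either of two cases.

- **Full coverage.** The sources covering all features supply a fixed fraction of every $a_i$. Keeping only those sources on the left proves Assumption 3. In Assumption 5 one can take $S=[n]$.
- **Connected overlaps.** $L\ge2$ is bounded, the $\lambda_l$ are comparable, and the sources are connected through overlaps of size $\gtrsim n$. Suppose $V$ is spread and rigid on these overlaps. Then (2), with $D$ of rank one, bounds $\|V(v_l-v_{l'})\|^2$ by a multiple of the residual sums of adjacent sources, where $v_l$ is the minimizer for source $l$. Summing along paths proves Assumption 3 with a larger constant. Any of these overlaps can serve as $S$.

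In both cases $\max_ia_i\lesssim I_U$.

Since $V$ is random, we say that a conclusion holds *with high probability* if the event that the assumptions hold and the conclusion fails has probability at most $e^{-50(K+r)}$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Global recovery of latent embeddings).** *Under Assumptions 1–4, each of the following holds with high probability.*

*(a) Without calibration, $d^2(\hat V,V)\lesssim r\Psi$. In particular, the error is $O(\Psi)$ for bounded $r$.*

*(b) If Assumption 5 holds and $\Psi\le c_*/r$, then with calibration*

$$d^2(\hat V,V)\lesssim\frac{r(n+p)}{nI}\ \wedge\ \Big(\frac r\kappa+\frac{r(K+p)+nh}{nJ}\Big).$$

Substituting the definitions gives a form comparable with (1).

**Corollary 1.** *If $p\lesssim K$ and $\lambda_l\ge\lambda$ for all $l$, then*

$$\Psi\lesssim\frac{\sigma^2r}{\lambda^2D_0}\ \wedge\ \frac{r^2n}{n_R}\ \wedge\ \Big(\frac r\kappa+\frac{Kr^2+nrh}{n_S+n_R+nrD_0\lambda^2/\sigma^2}\Big).$$

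For $\sigma\lesssim\lambda$, the first term improves that of (1) by a factor $\gtrsim r\log(nL)$, since $N\ge nD_0$. The second term improves by $\log(nL)$. These two comparisons need only $p\lesssim n$. When $nh\lesssim rK$, the third term loses its logarithm and gains the other two types of data in its denominator.

The last gain can be polynomial. Fix $r,L,p,\sigma,\lambda$ and let the labels be known. Take $K\asymp\sqrt n$, $\kappa=n$, $n_R\asymp n\log n$ and $n_S\asymp K\log K$. Then (1) is of constant order, whereas $\Psi\lesssim n^{-1/2}/\log n$.

The next result shows that the same estimator benefits from separation when it is present.

**Theorem 2 (Separated clusters).** *Suppose that each prior $\pi_{i\cdot}$ is uniform on a set containing $z_i$, that cluster sizes differ by a factor of at most $C_0$, and that $\|\mu_k-\mu_{k'}\|\ge\zeta>0$ for $k\ne k'$. Then Theorem 1 holds with $h$ replaced by $h\wedge Ke^{-cJ\zeta^2}$.*

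The label term is thus negligible once $J\zeta^2\ge C\log n$, even if no label is known. Without separation it cannot be removed.

For the lower bound, fix a labelling $z^0$ with cluster sizes in $[n/(2K),2n/K]$. Let $F$ be a set of $u$ unlabelled features, and let $z_i=z_i^0$ be known outside $F$.

**Theorem 3 (Lower bound).** *Let the design be regular and the noise be $N(0,\sigma^2)$. Let $C_0$ and $K/r^2$ be sufficiently large in terms of the design constants. Take $W_l^\top W_l=\lambda_l^2\mathrm{Id}$, $R=\mathrm{Id}$, $\beta_2=1$ and $\beta_1=\beta_3=0$. For every estimator, even one knowing these values and $\kappa$, there are $\mu$ and $z$ as above for which, with probability at least $1/2$, Assumptions 1–5 hold and*

$$d^2(\hat V,V)\gtrsim1\wedge\Big\{\frac r{I+\kappa}+\frac{rK}{nJ}+\frac un\Big(1\wedge\frac{h_0}J\Big)\Big\},\qquad h_0=r\wedge\log\frac K{r^2}.$$

**Corollary 2 (Minimax rate).** *For the designs, noise and labellings of Theorem 3, suppose that $K\ge Cr^3$ and $p\lesssim K$, and that $u=0$ or $J\ge r\wedge\log K$. Put*

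$$\Psi^*=\frac r{I+\kappa}+\frac{rK+u(r\wedge\log K)}{nJ}.$$

*If $\Psi^*\le c/r$, then $\Psi^*$ is the minimax rate in probability under Assumptions 1–5.*

The three parts of $\Psi^*$ are the costs of locating features within clusters, locating cluster means, and assigning labels. Similarity pairs reduce only the last two. All proofs are in the Supplement.

## 4 Conclusion

For well-conditioned SMILE models, recovery does not require a localization hypothesis, and Corollary 2 gives the rate up to constants in a broad regime. We have not established sharpness for $p\gg K$, for very uneven coverage, or for growing $r$ with $\Psi>c/r$. Whether the rate can be attained in polynomial time also remains open.

## Supplement A: Preliminary Lemmas

**Lemma 1.** *Let $Y_i\sim\mathrm{vMF}(y_i,\kappa_i)$, $i\le n$, be independent.*

*(i) $\mathbb E\|Y_i-y_i\|^2\le2r/\kappa_i$, and $\mathbb P\{\sum_i\kappa_i\|Y_i-y_i\|^2>4(nr+t)\}\le e^{-t}$.*

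*(ii) If $\tau\ge r$ and all $\kappa_i\le2\tau$, then $\mathbb P\{\|Y-X\|_F^2\le nr/(56\tau)\}\le e^{-nr/28}$ for every $X$.*

*Proof.* Let $\mathsf Z(t)$ be the spherical average of $e^{tx_1}$. Then $\mathsf A_r=\mathsf Z'/\mathsf Z$ is the mean of $x_1$ under $\mathrm{vMF}(e_1,t)$. The Bessel recurrence gives $1/\mathsf A_r=r/t+\mathsf A_{r+2}\le r/t+1$. Integration by parts gives $(r-1)\mathsf A_r=t\,\mathbb E(1-x_1^2)\le2t(1-\mathsf A_r)$. Hence

$$\frac{r-1}{2t+r-1}\le1-\mathsf A_r(t)\le\frac rt.$$

This proves the bound on the mean. It also gives

$$\mathbb Ee^{\kappa_i\|Y_i-y_i\|^2/4}=\exp\int_{\kappa_i/2}^{\kappa_i}(1-\mathsf A_r)\le2^r,$$

and Markov's inequality completes (i).

For a unit vector $x$,

$$\mathbb Ee^{-\tau\|Y_i-x\|^2/2}\le e^{-\tau}\frac{\mathsf Z(\kappa_i+\tau)}{\mathsf Z(\kappa_i)}=\exp\Big\{-\int_{\kappa_i}^{\kappa_i+\tau}(1-\mathsf A_r)\Big\}\le e^{-r/14}.$$

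So a ball of squared radius $nr/(14\tau)$ whose center has unit rows has probability at most $e^{-nr/28}$. Any ball of half that radius meeting the support lies in such a ball. ∎

In the rest of Supplements A–C we condition on $V$ satisfying Assumptions 1–4. For the pooled fit we also suppose that $M\in\mathcal V(4C_0)$, which forces $K\ge r$. For the free fit all similarity terms are omitted.

Define the bilinear map $\mathsf F(W',X)=(\sqrt{\omega_i}\,W_l'X_i/\sigma)_{l,\,i\in\mathcal S_l}$. Put $\Delta^U=\mathsf F(W',X)-\mathsf F(W,V)$, $\Delta^R=\Theta^R-\Theta_*^R$, $\Delta^S=\Theta^S-\Theta_*^S$ and

$$\mathcal D(\theta)=\|\Delta^U\|^2+\frac{n_R}{n^2}\|\Delta^R\|_F^2+\frac{n_S}{n^2}\|\Delta^S\|_F^2.$$

Let $\mathcal L_*$ be the loss at the true means. Write $\mathcal K(\theta)=\mathbb E\{\mathcal L(\theta)-\mathcal L_*\}$ and $Z=\mathcal L-\mathcal L_*-\mathcal K$.

**Lemma 2.** *Every admissible $\theta$ satisfies:*

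*(i) $I\min_A\|X-VA\|_F^2\lesssim\mathcal D(\theta)$, where $A$ ranges over $\mathbb R^{r\times r}$;*

*(ii) $nI_S\,d^2(X,M)\lesssim\mathcal D(\theta)$, in the pooled case;*

*(iii) $\sum_i\Delta_{ii}^2\lesssim(r/n)\|\Delta\|_F^2$ for $\Delta\in\{\Delta^R,\Delta^S\}$, and $\mathcal K(\theta)\asymp\mathcal D(\theta)$.*

*Proof.* (i) We have $\|W_l'X_i-W_lV_i\|\ge(\lambda_l/C_0)\|X_i-(W_l')^+W_lV_i\|$. Applying Assumption 3 to each column of $X$ gives $\|\Delta^U\|^2\gtrsim I_U\min_A\|X-VA\|_F^2$.

Next let $\Gamma=X_c(X_c^\top X_c)^{-1}(R')^{-1}$. Then

$$\|\Gamma\|^2\lesssim r/n,\qquad\max_j\|\Gamma_j\|\lesssim r/n,\qquad\Delta^R\Gamma=X-V(RV^\top\Gamma).\tag{3}$$

So $I_R\min_A\|X-VA\|_F^2\lesssim n_Rn^{-2}\|\Delta^R\|_F^2$. Adding the two bounds proves (i).

(ii) Define $\Gamma$ with $\beta_2'\mathrm{Id}$ in place of $R'$. Put $A=\beta_2M^\top\Gamma$ and $s=(\beta_2/\beta_2')^{1/2}$. Then

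$$\Delta^S\Gamma=X-MA,\qquad\beta_2\Gamma^\top\Delta^S\Gamma=s^2\mathrm{Id}-A^\top A.$$

The polar factor $O$ of $A$ therefore satisfies $\|A-sO\|_F\lesssim(r/n)\|\Delta^S\|_F$. It follows that $\|X-sMO\|_F\lesssim\sqrt{r/n}\,\|\Delta^S\|_F$. Both $X$ and $MO$ have Frobenius norm $\sqrt n$, so $|s-1|\sqrt n$ obeys the same bound. This proves (ii).

(iii) Let $P'$ project onto the span of $(\mathbf 1,X)$. Let $P$ project onto that of $(\mathbf 1,V)$, or of $(\mathbf 1,M)$ for $\Delta^S$. By the definition of $\mathcal V$, their diagonal entries are $O(r/n)$. Since $(\mathrm{Id}-P')\Delta(\mathrm{Id}-P)=0$,

$$\Delta=P'\Delta+(\mathrm{Id}-P')\Delta P.$$

Cauchy–Schwarz on each diagonal entry gives the first claim. As $n\ge Cr$, the off-diagonal entries carry at least half of $\|\Delta\|_F^2$. All logits are bounded by $2C_0$, so Bernoulli divergences are comparable to squared differences of logits. The embedding part of $\mathcal K$ equals $\|\Delta^U\|^2/2$. ∎

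## Supplement B: A Uniform Deviation Bound

Put $k=n$ for the free fit and $k=K$ for the pooled fit.

**Lemma 3.** *Fix a probability distribution $q$ on $[k]^n$. With probability at least $1-e^{-200k}$, for all $z'$ and all admissible $\theta$ with $X$ constant on the cells of $z'$,*

$$|Z(\theta)|\le\tfrac12\mathcal K(\theta)+C\{r(k+p)+\log(1/q(z'))\}.$$

*Proof.* Fix $z'$ and put $m_0=r(k+p)$. We first show that, with probability at least $1-e^{-t}$,

$$\sup_{\mathcal D(\theta)\le\rho^2}|Z(\theta)|\lesssim\rho\sqrt{m_0+t}+m_0+t.\tag{4}$$

*Embeddings.* This part of $Z$ is $-\langle\tilde E,\Delta^U\rangle$, where $\tilde E$ has independent entries with variance proxy at most one. By Lemma 2(i), $X=VA+H$ with $I_U\|H\|_F^2\lesssim\rho^2$. Here $H$ belongs to a fixed linear space of dimension at most $rk+r^2$. Decompose

$$\Delta^U=\mathsf F(W',H)+\mathsf F(W'A^\top-W,V).$$

Whenever $\max_l\|W_l'\|/\lambda_l\le C_0$, we have $\|\mathsf F(W',H)\|^2\le C_0^2I_U\|H\|_F^2$. Both terms therefore have norm $O(\rho)$.

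The second term lies in a fixed space of dimension at most $rp$. The first is bilinear on a product of two norm balls, of total dimension $O(m_0)$. Take $1/4$-nets of each ball in its own norm. These have $e^{O(m_0)}$ points and recover each supremum within a factor of two. A sub-Gaussian union bound gives $C\rho\sqrt{m_0+t}$.

*Pairs.* We use Theorem 3.5 of Dirksen (2015) in its entropy-integral form. Suppose the increments of a process exceed $\sqrt t\,d_2+t\,d_1$ with probability at most $2e^{-t}$ for all $t$. Then, for $t\ge1$ and with probability at least $1-e^{-t}$, its oscillation is at most a constant times

$$\int\sqrt{\log\mathcal N(d_2,x)}\,dx+\int\log\mathcal N(d_1,x)\,dx+\sqrt t\,\mathrm{diam}_{d_2}+t\,\mathrm{diam}_{d_1},$$

where $\mathcal N$ denotes covering numbers.

Since $\phi$ is 1-Lipschitz, Bernstein's inequality gives this increment condition for the relatedness part, with $d_2=C\sqrt{n_R}\|\cdot\|_F/n$ and $d_1=C\|\cdot\|_{\max}$. The diameters are $O(\rho)$ and $O(1)$.

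Differences of two candidate matrices $\Theta^R$ are block-constant and have rank at most $2r+2$. Block-constant matrices embed isometrically in $\mathbb R^{k\times k}$, with rank preserved. The matrices of rank at most $s$ in the unit Frobenius ball of that space have an $x$-net of size $(C/x)^{Cks}$ (Candès and Plan, 2011, Lemma 3.1). Thus $\log\mathcal N(d_2,x)\lesssim rk\log(C\rho/x)$.

Each entry of $\Theta^R$ is Lipschitz in $\beta_3'$, in $R'$ for the operator norm, and in the $k$ cell values of $X$ for the largest row norm. Thus $\log\mathcal N(d_1,x)\lesssim rk\log(C/x)$.

The integrals are therefore $O(\rho\sqrt{rk})$ and $O(rk)$. Bernstein's inequality controls the process at one fixed point of the index set. The similarity part is treated identically. This proves (4).

*Peeling.* Put $m=m_0+\log(1/q(z'))$. Apply (4) for all $z'$ and all integers $j\ge0$, with $\rho^2=2^jm$ and $t=300k+\log(1/q(z'))+j$. The failure probabilities sum to at most $e^{-200k}$.

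For any $\eta>0$, the resulting bound is at most $\eta2^jm+C_\eta m$. The least $j$ with $\mathcal D(\theta)\le2^jm$ satisfies $2^jm\le2\mathcal D(\theta)+m$. Choose $\eta$ small and use Lemma 2(iii). ∎

## Supplement C: From Linear to Orthogonal Alignment

**Lemma 4.** *Suppose a fit with at most $k$ cells satisfies $\mathcal D(\hat\theta)\le nI\epsilon^2$, where $rk/(nI)\le\epsilon^2\le c/r$ and $c$ is small. Then $d^2(\hat X,V)\lesssim r\epsilon^2$. Under Assumption 5, the calibrated fit has squared error $O(\epsilon^2)$, with conditional probability at least $1-e^{-200k}$.*

*Proof.* By Lemma 2(i), $\|\hat X-VA'\|_F^2\lesssim n\epsilon^2$ for some $A'$. Since $\hat X$ has unit rows,

$$\frac1n\sum_i|V_i^\top(A'A'^\top-\mathrm{Id})V_i|\lesssim\epsilon.$$

By (2), $A'$ is within $O(r\epsilon)$ of its polar factor in Frobenius norm. As $\|V\|^2\lesssim n/r$, the first claim follows.

For the second claim, condition on the fit and put $\eta=\epsilon/\sqrt r$. Note that $\epsilon^2\le\eta\le\sqrt c/r$.

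*Step 1: expansion of the corrections.* We find $A$ such that, with $H=VA-\hat X$,

$$G_i=H_i+b_i+\Xi_i\ \ (i\in S),\qquad\|H\|_F^2\lesssim n\epsilon^2,\qquad\frac1n\sum_{i\in S}\|b_i\|\lesssim\eta.\tag{5}$$

Here $A$ and $b_i$ are nonrandom. The noise $\Xi$ satisfies, for each fixed $Q$ and with probability at least $1-e^{-t}$,

$$\langle Q,\Xi\rangle\lesssim\|Q\|_F\sqrt{t/I}+\max_i\|Q_i\|\,t/I.\tag{6}$$

If $I_R\ge I_U$, take $A=RV^\top\Gamma$ and write $\Delta=\Delta^R$. Then $\|\Delta\|_F^2\lesssim n^2\epsilon^2/r$, and (3) bounds $H=-\Delta\Gamma$. Taylor expansion gives

$$\mathbb EG_i=\sum_{j\ne i}\{-\Delta_{ij}+O(\Delta_{ij}^2)\}\Gamma_j.$$

Put $b_i=\mathbb EG_i-H_i$. By (3) and Lemma 2(iii),

$$\frac1n\sum_i\|b_i\|\lesssim\frac r{n^2}\Big(\|\Delta\|_F^2+\sum_i|\Delta_{ii}|\Big)\lesssim\epsilon^2+\frac{r\epsilon}n\lesssim\eta.$$

The last step uses $n\ge r(r+1)/2$, which rigidity forces. The sum $\langle Q,G\rangle$ has independent terms bounded by $C\max_i\|Q_i\|/I_R$. Its variance is at most $C(n^2/n_R)\|Q\Gamma^\top\|_F^2\lesssim\|Q\|_F^2/I_R$. Bernstein's inequality gives (6).

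If $I_R<I_U$, take $b_i=0$ and $A^\top=\alpha_0^{-1}\sum_{l:\mathcal S_l\supset S}\alpha_l\hat W_l^+W_l$. The $\Xi_i$ are independent Gaussian vectors with covariance of norm $O(1/\alpha_0)=O(1/I)$, so (6) holds. Jensen's inequality and $\alpha_0\ge a_i/C_0$ give

$$\sum_{i\in S}\|H_i\|^2\lesssim\|\Delta^U\|^2/I_U\lesssim n\epsilon^2.$$

Hence $\sum_{i\in S}\|(A-A')^\top V_i\|^2\lesssim n\epsilon^2$. Applying (2) to rank-one matrices yields $\|A-A'\|_F^2\lesssim r\epsilon^2$. So $\|H\|_F^2\lesssim n\epsilon^2$ over all rows.

In both cases $\|H\|\lesssim\sqrt{cn/r}$. For small $c$, the singular values of $A$ are therefore of order one, and $\max_i\|H_i\|\lesssim1$. Put $B_0=(A^\top A)^{-1}$ and $Y=VA$. Then $Y_i^\top B_0Y_i=1$ for every $i$.

*Step 2: noise bounds.* With the stated probability,

$$\frac1n\sum_{i\in S}|\hat X_i^\top B_0\bar\Xi_i|\lesssim\eta,\qquad\frac1n\sum_{i\in S}(1\wedge\|\bar\Xi_i\|^2)\lesssim\epsilon^2.\tag{7}$$

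For the first bound, apply (6) with $t=Ck$ to the at most $2^k$ cell-constant matrices with rows $\pm B_0\hat X_i$. Then use $k/(nI)\le\eta^2$. Only one direction per cell enters this bound, which is what saves the factor $r$.

For the second, consider the cell-constant $Q$ with $\|Q\|_F\le\rho$ and $\max_i\|Q_i\|\le1$. They form a norm ball of dimension at most $rk$. A $1/2$-net and (6) give

$$\sup_Q\langle Q,\Xi\rangle\le C(\rho\sqrt{rk/I}+rk/I)<\rho^2$$

when $\rho^2$ is a large multiple of $rk/I$. The matrix $Q^*$ with rows $\bar\Xi_i/(1\vee\|\bar\Xi_i\|)$ satisfies $\langle Q^*,\Xi\rangle\ge\|Q^*\|_F^2$. If $\|Q^*\|_F>\rho$, rescaling it to norm $\rho$ contradicts the last display. This proves (7).

Since $1\wedge x^2\le x$ for $x\ge0$, (5) and (7) imply

$$\frac1n\sum_{i\in S}(1\wedge\|\bar G_i\|^2)\lesssim\eta.\tag{8}$$

In particular, only $O(n\eta)$ indices are truncated in the definition of $g_i$.

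*Step 3: the value at $B_0$.* Expand $Y_i^\top B_0Y_i=1$ and average over a cell. This gives

$$\hat X_i^\top B_0(\hat X_i+2g_i)-1=2\hat X_i^\top B_0(g_i-\bar H_i)-\overline{H_i^\top B_0H_i}.$$

At untruncated indices $g_i-\bar H_i=\bar b_i+\bar\Xi_i$. At truncated indices this difference is bounded. Thus (5), (7) and (8) give $\Lambda(B_0)\lesssim\eta$.

*Step 4: stability.* For symmetric $D$, rigidity gives $n^{-1}\sum_{i\in S}|Y_i^\top DY_i|\gtrsim\|D\|_F/r$. Moreover,

$$\hat X_i^\top D(\hat X_i+2g_i)-Y_i^\top DY_i=2\hat X_i^\top Dg_i-H_i^\top D(\hat X_i+Y_i).$$

We have $\|\hat XD\|_F+\|YD\|_F\lesssim\sqrt{n/r}\,\|D\|_F$. By Cauchy–Schwarz and (8), the absolute values of the right side sum over $S$ to at most

$$Cn\sqrt{\eta/r}\,\|D\|_F\le Cc^{1/4}n\|D\|_F/r.$$

For small $c$ this can be absorbed. Taking $D=\hat B-B_0$ gives

$$\|\hat B-B_0\|_F/r\lesssim\Lambda(\hat B)+\Lambda(B_0)\le2\Lambda(B_0)\lesssim\eta.$$

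Since $B_0$ has eigenvalues of order one, $\|\hat B^{1/2}-B_0^{1/2}\|_F\lesssim\sqrt r\,\epsilon$. The matrix $O=AB_0^{1/2}$ is orthogonal, and

$$\|\hat X\hat B^{1/2}-VO\|_F\lesssim\|\hat X\|\sqrt r\,\epsilon+\|H\|_F\lesssim\sqrt n\,\epsilon.$$

Normalizing the rows at most doubles this distance. ∎

## Supplement D: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For the free fit, apply Lemma 3 with $q$ concentrated on the partition into singletons. Comparison with the true parameter gives $\mathcal D(\hat\theta)\lesssim r(n+p)=nI\Psi_1$. If $r\Psi_1\le c_*$, Lemma 4 yields $d^2(\hat V^{(1)},V)\le C_*\gamma\Psi_1$.

For the pooled fit, suppose that $r\Psi_2\le c_*$. By Lemma 1(i), outside an event of probability $e^{-200n}$,

$$\|V-M\|_F^2\lesssim nr/\kappa\le c_*n/r.$$

For small $c_*$, Weyl's inequality gives $M\in\mathcal V(4C_0)$. Let $\theta_0$ consist of $M$ and the true nuisance parameters. It is admissible, and $\mathcal D(\theta_0)\lesssim I\|V-M\|_F^2$.

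Apply Lemma 3 with $q(z')=\prod_i\pi_{iz_i'}$, and take $w$ at least as large as its constant $C$. Comparing the minimizer with $(\theta_0,z)$ gives

$$\mathcal D(\hat\theta)\lesssim I\|V-M\|_F^2+r(K+p)+nh\lesssim nJ\Psi_2.\tag{9}$$

If $I_S\ge I$, Lemma 2(ii) and the triangle inequality give $d^2(\hat X,V)\lesssim\Psi_2$. Otherwise $J\le2I$, and Lemma 4 applies with $\epsilon^2=C\Psi_2$. In both cases $d^2(\hat V^{(2)},V)\le C_*\gamma\Psi_2$.

Now let $r\Psi\le c_*$. If $\Psi_2\le\Psi_1$, the two bounds force Step 3 to return $\hat V^{(2)}$. If $\Psi_1<\Psi_2$, the output is within $2(C_*\gamma\Psi_1)^{1/2}$ of $\hat V^{(1)}$. Either way, $d^2(\hat V,V)\le9C_*\gamma\Psi$. When $r\Psi>c_*$, part (a) follows from $d^2\le4$.

We used at most five exceptional events. Each has probability at most $e^{-200k}$ for some $k\ge K\vee r$, so their total probability is at most $e^{-50(K+r)}$. ∎

*Proof of Theorem 2.* It suffices to prove (9) with $Ke^{-cJ\zeta^2}$ in place of $h$. Let $\mathcal E=\min_A\|\hat XA-M\|_F^2$.

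The quantities $\min_A\|\hat XA-V\|_F^2$ and $\min_A\|\hat X-VA\|_F^2$ are comparable. Indeed, each is of the order of $n/r$ times the sum of squared sines of the principal angles between the two column spaces. Lemma 2 therefore gives

$$J\mathcal E\lesssim\mathcal D(\hat\theta)+I\|V-M\|_F^2.\tag{10}$$

For the minimizing $A$, call $i$ *bad* if $\|A^\top\hat X_i-M_i\|\ge\zeta/2$, and *good* otherwise. There are $n_b\le4\mathcal E/\zeta^2$ bad indices. Good indices in one fitted cell have the same true label.

There are at most $K$ cells. So the true clusters whose good indices occupy several cells are no more numerous than those with no good index. By balance, the former contain at most $C_0n_b$ indices. After relabelling, the Hamming distance thus satisfies $\mathrm{Ham}(\hat z,z)\lesssim\mathcal E/\zeta^2$.

Apply Lemma 3 with $q(z')\propto\exp\{-s\,\mathrm{Ham}(z',z)\}$ and $s=cJ\zeta^2$. Then

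$$\log(1/q(z'))\le s\,\mathrm{Ham}(z',z)+nKe^{-s}.$$

The penalty is constant on feasible labellings, so $\mathcal L(\hat\theta)\le\mathcal L(\theta_0)$. Relabelling does not change $\hat\theta$. Hence

$$\mathcal D(\hat\theta)\lesssim I\|V-M\|_F^2+r(K+p)+nKe^{-s}+cJ\mathcal E.$$

For small $c$, (10) absorbs the last term. ∎

## Supplement E: Proofs of Theorem 3 and Corollary 2

We use a version of Fano's inequality that allows for the unknown rotation.

**Lemma 5.** *Let $Y$ be a random $n\times r$ matrix, $T$ side information, $Y^0$ a function of $T$, and $c_1\in(0,1)$. Suppose that*

- *$\mathbb P(\|Y-Y^0\|_F\le\rho)\ge0.95$;*
- *$\mathbb P(\|Y-X\|_F\le c_1\rho\mid T)\le e^{-\xi}$ for every $X$;*
- *the mutual information of $Y$ and the data given $T$ is at most $\xi/50$.*

*If $\xi\ge C(c_1)r^2$, then every estimator has $\sqrt n\,d(\hat V,Y)>c_1\rho/2$ with probability at least $0.85$.*

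*Proof.* Consider the event that $\|Y-Y^0\|_F\le\rho$ and $\sqrt n\,d(\hat V,Y)\le c_1\rho/2$. The matrices $\hat VA$ within $2\rho$ of $Y^0$ can be covered by $(1+8/c_1)^{r^2}$ balls of radius $c_1\rho/2$. If $Y$ and the data were independent given $T$, the event would therefore have probability at most $e^{-\xi/2}$. By data processing, its actual probability is at most $(\xi/50+\log2)/(\xi/2)\le0.1$. ∎

*Proof of Theorem 3.* We use three priors on $(\mu,z)$, each with reference matrices $(V^0,M^0)$ determined by $T$. In each prior the features are split into fixed groups of size at most $n/(C_1r^2)$, with $C_1$ large. The rows of $(V,M,V^0,M^0)$ are independent across groups, and every row of each matrix is marginally uniform on the sphere. These properties have two consequences.

*The assumptions hold with probability at least $0.9$.* By independence across groups, both $\mathbb E\|V^\top V/n-\mathrm{Id}/r\|_F^2$ and $\mathbb E\|n^{-1}\sum_iV_i\|^2$ are at most $1/(C_1r^2)$. Markov's inequality gives Assumption 2.

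For a standard Gaussian vector $g$ and symmetric $D$,

$$\mathbb E|V_i^\top DV_i|=\mathbb E|g^\top Dg|/r\gtrsim\|D\|_F/r,$$

by equivalence of moments for Gaussian quadratic forms. For any fixed $S$,

$$\mathbb E\sup_{\|D\|_F=1}\Big|\frac1n\sum_{i\in S}\big(|V_i^\top DV_i|-\mathbb E|V_i^\top DV_i|\big)\Big|\le\frac4{\sqrt{C_1}\,r}.$$

To see this, use Jensen's inequality to replace each group's sum by its number of terms times one randomly chosen term. Then apply symmetrization, contraction and Cauchy–Schwarz.

For large $C_1$, rigidity therefore holds on $[n]$ and on the boundedly many overlaps used in the design, with the required probability. The discussion of regular designs in Section 3.2 gives Assumptions 3 and 5.

*Information bound.* Write

$$V_i^\top V_j-V_i^{0\top}V_j^0=(V_i-V_i^0)^\top V_j+V_i^{0\top}(V_j-V_j^0).$$

For $j$ outside the group of $i$, the first term has second moment $\mathbb E\|V_i-V_i^0\|^2/r$. At most $n/r$ indices lie in that group, and for them we use Cauchy–Schwarz. The second term is symmetric. Thus

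$$\mathbb E\|VV^\top-V^0V^{0\top}\|_F^2\lesssim(n/r)\,\mathbb E\|V-V^0\|_F^2,$$

and likewise for $M$. The conditional mutual information is at most the mean divergence from the data law at $(V^0,M^0)$. It is therefore at most

$$C\big(I\,\mathbb E\|V-V^0\|_F^2+I_S\,\mathbb E\|M-M^0\|_F^2\big).\tag{11}$$

*Dispersion.* Take $z=z^0$ and independent uniform $\mu_k$, with the clusters as groups. Put $\tau=C_2(I+\kappa+r)$, where $C_2\ge2$. Reveal $\mu$ and conditionally independent draws $T_i\sim\mathrm{vMF}(V_i,\tau)$.

Given this information, the $V_i$ are independent vMF vectors with natural parameters $\kappa\mu_{z_i}+\tau T_i$. Their concentrations lie in $[\tau/2,2\tau]$. Let $V_i^0$ be their mean directions, and let $M^0=M$.

Lemma 1 verifies the first two conditions of Lemma 5, with $Y=V$, $\rho^2=16nr/\tau$, $\xi=nr/28$ and an absolute $c_1$. By (11), the information is $O(nr/C_2)$, so the third condition holds for large $C_2$. We obtain

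$$d^2(\hat V,V)\gtrsim r/\tau\asymp1\wedge\frac r{I+\kappa}.\tag{12}$$

*Means and labels.* The Gilbert–Varshamov bound gives $q_0$ points in $\{\pm1\}^{r-1}$ at pairwise Hamming distance above $(r-1)/4$, with $q_0\ge2$ and $\log q_0\asymp r$. Scale them to norm $\epsilon\le1$ and append the coordinate $\sqrt{1-\epsilon^2}$. This produces unit vectors $v_1,\dots,v_{q_0}$ that are $\epsilon$-separated and within $\sqrt2\epsilon$ of $e_r$.

Give each group $g$ an independent Haar orthogonal matrix $O_g$, and consider two constructions.

- *Means.* The groups are the clusters of $z=z^0$, and $q=q_0$. Draw $\mu_g$ uniformly from $O_gv_1,\dots,O_gv_q$. Call each cluster a *unit*, and set $m=K$ and $s=n/(2K)$.
- *Labels.* Set $q=q_0\wedge\lfloor K/(4C_1r^2)\rfloor$. For large $K/r^2$, we have $q\ge2$ and $\log q\asymp h_0$. Form each group from between $q$ and $2q$ clusters of $z^0$. Give its first $q$ clusters the means $O_gv_1,\dots,O_gv_q$, and the others $O_gv_1$. Assign each $i\in F$ uniformly to one of the first $q$ clusters of its group. Call each such feature a *unit*, and set $m=u$ and $s=1$.

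The second construction is needed only if $uh_0\ge rK$, since otherwise the label term is dominated by the mean term. So in both cases we may assume $m\log q\gtrsim rK$.

There are $m$ units, with sizes in $[s,4s]$, each independently choosing one of $q$ points. Put $M_i^0=O_ge_r$ on units and $M_i^0=M_i$ elsewhere. Then $\|M-M^0\|_F^2\le\rho^2:=8ms\epsilon^2$.

Draw $V_i^0\sim\mathrm{vMF}(M_i^0,\kappa)$ independently, and let $T$ consist of $V^0$ and the $O_g$. Obtain $V_i$ from $V_i^0$ by the planar rotation taking $M_i^0$ to $M_i$. Then $V$ has the law required by the model, and $\|V_i-V_i^0\|\le\|M_i-M_i^0\|$. By (11), the information is $O(J\rho^2)$.

Suppose that $\|M-X\|_F^2\le ms\epsilon^2/40$. Then at least $0.9m$ units chose a point at distance less than $\epsilon/2$ from the average of $X$ over that unit. Each unit has at most one such point. By the Chernoff bound, this event has conditional probability at most

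$$e^{0.33m}q^{-0.9m}\le q^{-0.4m}.$$

Take $\epsilon^2=c\{1\wedge(\log q)/(Js)\}$ with $c$ small. Lemma 5 applies with $Y=M$ and $\xi=0.4m\log q$, and gives

$$d^2(\hat V,M)\ge\varphi,\qquad\varphi\asymp\frac{ms}n\wedge\frac{m\log q}{nJ}.$$

These are the mean and label terms of the theorem.

If $\varphi\ge32r/\kappa$, Lemma 1(i) gives $d^2(V,M)\le\varphi/4$ with probability at least $1-e^{-nr}$. Then $d^2(\hat V,V)\ge\varphi/4$. If $\varphi<32r/\kappa$, note that also $\varphi\lesssim1\wedge r/I$. In that case (12) already gives a bound of order $\varphi$.

Choose the prior for the largest term. Under it, the assumptions and the lower bound hold together with probability above $1/2$. The same is then true for some fixed $(\mu,z)$. ∎

*Proof of Corollary 2.* Since $K\ge r^3$, we have $h_0\asymp r\wedge\log K$. Theorem 3 therefore gives the lower bound.

For the upper bound, use point-mass priors outside $F$. If $\log K\le r$, use uniform priors on $F$, so that $nh=u\log K$. Otherwise give each feature of $F$ its own cluster and delete empty clusters. This is allowed because Theorem 1 does not require distinct means. There are then at most $K+u$ clusters, and $h=0$. In either case $\Psi\lesssim\Psi^*$, and Theorem 1(b) applies. ∎
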